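# Which deltas should an options exchange list?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Baldacci, Jusselin and Rosenbaum, an exchange selects strikes by quantization and afterwards designs a contract for its market maker. We ask which strikes it selects when it anticipates the value of that contract. We keep the order flow parameters fixed and let the horizon and the inventory limit tend to infinity. The value is then the top of the spectrum of a quasi-periodic Schrödinger operator whose frequencies are the listed deltas. We study its dependence on these frequencies and deduce a locking theorem, valid for any number of options and any level of liquidity. Among the $C^1$ listing costs for which the optimal strikes are distinct and interior, an open and dense set has the following property: the optimal deltas are integer multiples of a common unit, and the integers are locally constant. The same holds for an open and dense set of $L^1$ demand densities with distinct interior optimal strikes, provided that the clients' regret has positive slope at zero.

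## 1 Introduction

An options exchange must decide which contracts to list and how to reward those who quote them. Baldacci, Jusselin and Rosenbaum [3] treat these decisions one after the other. Their strikes minimize the average regret of clients who cannot trade their ideal option. Their make take fees then solve a principal-agent problem in the manner of [8], in which the market maker's risk is his net delta.

The value of the second problem depends on the outcome of the first, through the deltas. It is therefore natural to ask what the exchange lists when it solves both together. To our knowledge this has not been studied. Work on option market making and rebates, such as [2, 5], takes the list of options as given. Long horizon asymptotics for a single asset go back to [12], where the value is a principal eigenvalue.

The answer turns out to be arithmetic. If two options have deltas $0.4$ and $0.2$, a market maker who buys one unit of the first can return to zero risk by selling two units of the second. If the ratio is irrational, only approximate offsets of this kind exist. We show that over a long horizon the difference is of first order: the value has a conical ridge along every ray of commensurate deltas. Our main result, Theorem 3.1, is that a non degenerate optimum lies exactly on one of these rays for an open and dense set of $C^1$ listing costs. When regret has positive slope at zero, one can vary the demand instead of the costs. Genericity is meant in the topological sense throughout.

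The ridges rest on a known mechanism. The corresponding statement for the Harper operator at rational flux is the Wilkinson–Rammal formula [13, 16], and the same effective harmonic oscillator appears in homogenization [1]. But ridges alone do not imply locking. Between them, spectral edges are in general only known to be Lipschitz [4, 11], and a Lipschitz function can have sharp peaks elsewhere. Our main technical result, Theorem 2.2, excludes such peaks, with no Diophantine condition and no assumption on the size of the potential. It is an analogue of Mather's theorem on the minimal average action [15], while the locking theorem is in the spirit of Contreras' theorem in ergodic optimization [6].

We borrow three tools. The Fourier transform leading to a Schrödinger operator is the one used for the one-dimensional Coulomb gas in [7]. Lemma A.2 is an instance of Ginibre's correlation inequality [9, 10]. We also use the classical third order equation for products of solutions of a Schrödinger equation, see [14].

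Section 2 studies the value of a given listing, and Section 3 optimizes over listings. All proofs are in the Appendix.

## 2 The value of a listing

In this section the options are given. We identify the long-run value of the optimal contract and describe how it varies with their deltas.

### 2.1 The market

There are $n\ge2$ options with constant deltas $\Delta=(\Delta_1,\dots,\Delta_n)$. A position $q\in\mathbb Z^n$ has net delta $Q=q\cdot\Delta$, and the market maker stops adding to his exposure once $|Q|\ge\bar q$.

We only need the following consequence of the main theorem of [3, Section 3.3]. After reversing and rescaling time, the optimal contract is determined by the solution of

$$
\partial_tu^{\bar q}(t,Q)=-Q^2u^{\bar q}(t,Q)+\sum_{k=1}^nc_k\Big(u^{\bar q}(t,Q+\Delta_k)\mathbf 1_{Q<\bar q}+u^{\bar q}(t,Q-\Delta_k)\mathbf 1_{Q>-\bar q}\Big),\tag{2.1}
$$

with $u^{\bar q}(0,\cdot)=1$. From a flat position, the certainty equivalent of the exchange is an increasing affine function of $\log u^{\bar q}(t,0)$, where $t$ is a fixed multiple of the trading horizon.

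The constant $c_k>0$ compares the order flow on option $k$ with the cost of risk, and we call it the liquidity of this option. It is a function of the fees, the exchange's weights and thresholds, the arrival parameters, the volatility and the risk aversions. We hold these quantities and the market maker's reservation utility fixed when the strikes move.

### 2.2 The long-run value

Set

$$
V(\theta)=2\sum_{k=1}^nc_k\cos\theta_k,\qquad \Lambda(\Delta)=\sup\operatorname{spec}\Big(\frac{d^2}{dx^2}+V(\Delta x)\Big),
$$

where the operator acts on $L^2(\mathbb R)$ and $\Delta\in(0,\infty)^n$.

**Proposition 2.1.** *There are $t_0$ and $C$ such that, for $\Delta\in(0,1]^n$, $t\ge t_0$ and $4\log t\le\bar q\le\infty$,*

$$
\tfrac12e^{t\Lambda(\Delta)}\le u^{\bar q}(t,0)\le C\sqrt t\,e^{t\Lambda(\Delta)}.
$$

So in suitable units, $\Lambda(\Delta)$ is what the exchange earns per unit of time.

### 2.3 How does the value depend on the deltas?

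The directions that preserve all exact offsets form the rational subspace

$$
E(\Delta)=\{\varepsilon\in\mathbb R^n:\ q\cdot\varepsilon=0\text{ for every }q\in\mathbb Z^n\text{ with }q\cdot\Delta=0\}.
$$

It equals $\mathbb R^n$ when the deltas are rationally independent. It is a line when $\Delta$ is *commensurate*, that is, when $\Delta=d\,m$ with $d>0$ and $m$ a vector of positive integers with greatest common divisor one. We call $\Delta$ *regular* if $s\mapsto\Lambda(s\Delta)$ is differentiable at $s=1$.

**Theorem 2.2.**

1. *All but countably many points of each ray are regular. So is every local maximizer of $\Lambda-R$, for any differentiable function $R$.*
2. *We have $|\Lambda(\Delta+\varepsilon)-\Lambda(\Delta)|\le(\sum_kc_k\varepsilon_k^2)^{1/2}$.*
3. *If $\Delta$ is regular, the restriction of $\Lambda$ to $E(\Delta)$ is strictly differentiable at $\Delta$. That is, for some vector $G$,*
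$$
\Lambda(\Delta'')-\Lambda(\Delta')=G\cdot(\Delta''-\Delta')+o(|\Delta''-\Delta'|)\quad\text{as }\Delta',\Delta''\to\Delta\text{ in }E(\Delta).
$$

Now let $\Delta=d\,m$ be commensurate. Then $V(\Delta x)$ has period $2\pi/d$, and we write $\langle\cdot\rangle$ for the mean over a period. Let $\psi$ be the positive periodic solution of $\psi''+V(\Delta x)\psi=\Lambda\psi$ with $\langle\psi^2\rangle=1$. For $\varepsilon\in\mathbb R^n$, let $\xi_\varepsilon$ be the periodic solution of

$$
(\psi^2\xi_\varepsilon)'=2\psi^2\sum_kc_k\varepsilon_k\sin(\Delta_kx),\qquad\langle\xi_\varepsilon\rangle=0 .
$$

Define a number $D$, a vector $M$ and a quadratic form $\Sigma$ by

$$
D=\frac1{\langle\psi^{-2}\rangle},\qquad M\cdot\varepsilon=\langle\psi^2\xi_\varepsilon\rangle,\qquad\Sigma(\varepsilon)=\Big\langle\psi^2\Big(\sum_kc_k\varepsilon_k^2\cos(\Delta_kx)-\xi_\varepsilon^2\Big)\Big\rangle .
$$

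All three depend continuously on $d$.

**Theorem 2.3.** *Let $\Delta$ be commensurate. The form $\Sigma$ is non-negative with kernel $\mathbb R\Delta$, and*

$$
\Lambda(\Delta+\varepsilon)=\Lambda(\Delta)+M\cdot\varepsilon-\sqrt{D\,\Sigma(\varepsilon)}+o(|\varepsilon|).\tag{2.2}
$$

*Moreover, for each $\vartheta\in[0,1)$ there is a constant $C$, locally uniform along the ray, such that*

$$
\Lambda(\Delta+\varepsilon)\le\Lambda(\Delta)+M\cdot\varepsilon-\vartheta\sqrt{D\,\Sigma(\varepsilon)}+C|\varepsilon|^2.\tag{2.3}
$$

The square root has an informal interpretation, which the proofs do not use.

- At commensurate deltas, the market maker accumulates delta-neutral baskets at no cost.
- After a shift $\varepsilon$, these baskets carry a residual delta $Y$. It diffuses with coefficient $\Sigma(\varepsilon)$ and costs $DY^2$ per unit of time.
- Controlling $Y$ is a second, slower inventory problem. Its cost is the lowest eigenvalue of $-\Sigma(\varepsilon)\partial_Y^2+DY^2$, which is $\sqrt{D\Sigma(\varepsilon)}$.

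## 3 Joint choice of strikes and incentives

### 3.1 Description of the exchange's problem

A *listing* is a vector of strikes $0\le K_1\le\dots\le K_n\le\overline K$ with a common maturity. It is *non degenerate* if all these inequalities are strict. The Bachelier delta is a smooth diffeomorphism from $[0,\overline K]$ onto a compact subinterval of $(0,1)$, so we use $K$ and $\Delta$ interchangeably as coordinates.

Let $\rho\in C^1([0,\overline K])$ be an increasing regret function with $\rho(0)=0$. Let $f\in L^1_+([0,\overline K])$ be the density of demand. We do not normalize $f$: its mass is the weight that the exchange gives to regret. We also allow listing costs $\ell=(\ell_1,\dots,\ell_n)\in C^1([0,\overline K])^n$. The exchange maximizes

$$
J=\Lambda-R,\qquad R(K)=\int_0^{\overline K}\min_j\rho(|y-K_j|)\,f(y)\,dy+\sum_{j=1}^n\ell_j(K_j).
$$

The function $R$ is $C^1$ on the non degenerate listings. It depends linearly on $(f,\ell)$, and its supremum and Lipschitz norms are at most $C(\|f\|_{L^1}+\|\ell\|_{C^1})$.

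We consider two families of data:

- **(a)** $f$ is fixed and $\ell$ ranges over $C^1([0,\overline K])^n$. Any $\rho$ is allowed, including the powers used in [3].
- **(b)** $\ell$ is fixed, possibly zero, and $f$ ranges over $L^1_+([0,\overline K])$. Here we assume $\rho'(0)>0$.

In either case, $\Omega$ denotes the set of data whose optimal listings are all non degenerate. This is an open set.

### 3.2 Locking of the optimal deltas

We say that a datum is *locked on* an integer vector $m$ if, for all data in some neighbourhood of it, every optimal listing satisfies $\Delta\in\mathbb Rm$.

**Theorem 3.1.** *Let $n\ge2$ and $c_1,\dots,c_n>0$ be arbitrary. In both cases (a) and (b), the data in $\Omega$ that are locked on some integer vector form an open and dense subset of $\Omega$.*

*For a datum in $\Omega$ locked on $m$, there is $C$ such that the following holds for large $t$ and $\bar q\ge4\log t$. Every listing that maximizes $t^{-1}\log u^{\bar q}(t,0)-R$ up to an error $1/t$ satisfies*

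$$
\operatorname{dist}(\Delta,\mathbb Rm)\le C\,\frac{\log t}t .
$$

Near a locked datum, the exchange responds to a change in the data only by rescaling all its deltas by a common factor. The theorem also shows that no incommensurate ray can remain optimal on a non-empty open subset of $\Omega$.

The next result gives a test for locking. It also shows that locking occurs for quadratic regret without listing costs.

**Proposition 3.2.** *Let $\Delta^*$ be a non degenerate commensurate listing. If it is optimal, then*

$$
\big((M-\nabla R(\Delta^*))\cdot\varepsilon\big)^2\le D\,\Sigma(\varepsilon)\qquad\text{for all }\varepsilon.\tag{3.1}
$$

*If it is the only optimum and (3.1) is strict for $\varepsilon\notin\mathbb R\Delta^*$, then for all nearby $(f,\ell)$ every optimum lies on $\mathbb R\Delta^*$. When $\rho(x)=x^2$ and $\ell=0$, every such $\Delta^*$ meets these two conditions for some demand $f$.*

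### 3.3 An example

Take $\Delta=(2d,d)$ and $c_1=c_2=c$, and let $c\to0$. By third order perturbation theory, the top periodic eigenvalue for the potential $V(\theta+\Delta x)$ is

$$
\frac{5c^2}{2d^2}+\frac{3c^3}{d^4}\cos(\theta_1-2\theta_2)+O(c^4).
$$

Its Hessian at $\theta=0$ is $-2\Sigma$, see Appendix A.5. Since $D=1+O(c^2)$,

$$
\sqrt{D\Sigma(\varepsilon)}=\sqrt{3/2}\;\frac{c^{3/2}}{d^2}\,|\varepsilon_1-2\varepsilon_2|\,(1+O(c)),\qquad M=O(c^2).
$$

For illiquid options, the ridge is thus steeper than the smooth part of the value. For very liquid options, $D$ is a small tunnelling factor, and we do not expect the effect to be of practical size.

### 3.4 Conclusion

An exchange that chooses strikes and fees together over a long horizon generically lists a subset of an evenly spaced grid of deltas, in the sense of Theorem 3.1. The result concerns the idealized model with frozen deltas and fixed liquidities. We do not claim that locked data have full measure in any sense. We also leave open whether they are dense when the regret is quadratic and only the demand varies.

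## A Appendix

### A.1 Preliminaries

Let $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$. Let $\mathbb T_\Delta$ be the closure of $\{\Delta x:x\in\mathbb R\}$ in $\mathbb T^n$, with Haar probability $d\theta$. For functions on these tori, a prime denotes $\Delta\cdot\nabla$. Let $\mathcal P$ be the cone of finite non-negative combinations of the functions $\cos(q\cdot\theta)$, $q\in\mathbb Z^n$.

For a real trigonometric polynomial $W$ and $\delta\ge0$, set

$$
\Lambda_\delta(\Delta,W)=\sup_{\theta\in\mathbb T^n}\ \sup_{\|\phi\|_2=1}\int_{\mathbb R}\Big(\big(W(\theta+\Delta x)-\delta x^2\big)\phi^2-\phi'^2\Big)dx .
$$

We omit $W$ when $W=V$.

**Lemma A.1.**

1. *We have $\Lambda_0-\sqrt\delta\le\Lambda_\delta\le\Lambda_0$, and these functions are continuous in $\Delta$.*
2. *If $W\in\mathcal P$, the supremum over $\theta$ is attained at $0$. In particular $\Lambda_0(\Delta)=\Lambda(\Delta)$.*
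3. *If $\Phi,\Phi'\in L^2(\mathbb T_\Delta)$, then $\int(W\Phi^2-\Phi'^2)\,d\theta\le\Lambda_0(\Delta,W)\int\Phi^2d\theta$. In particular $\Lambda\ge0$.*

*Proof.* Let $\chi$ be the Gaussian with $\int\chi^2=1$ and $\int(\chi'^2+\delta x^2\chi^2)=\sqrt\delta$. Use $\chi(x)\phi(x+y)$ as a test function for $\Lambda_\delta$ at the phase $\theta+\Delta y$, and integrate over $y\in\mathbb R$. This gives $\Lambda_0-\sqrt\delta\le\Lambda_\delta$. For $\delta>0$ the maximizers have bounded second moments, so $\Lambda_\delta$ is Lipschitz in $\Delta$. Hence the uniform limit $\Lambda_0$ is continuous.

For the second claim, replace the Fourier transform of $\phi$ by its modulus. This preserves $\|\phi\|_2$ and $\|\phi'\|_2$, and does not increase $\|x\phi\|_2$. It replaces each $\int e^{iQx}\phi^2dx$ by a real number at least equal to its modulus.

For the third claim, use $\chi(x)\Phi(\theta+\Delta x)$ as a test function for $\Lambda_0$, integrate over $\theta\in\mathbb T_\Delta$ and let $\delta\to0$. Taking $\Phi=1$ gives $\Lambda\ge0$. ∎

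We use two standard facts about a bounded continuous potential $U$ on $\mathbb R$.

- **(R1)** For any $v\in C^1(\mathbb R)$, we have $\sup\operatorname{spec}(\partial^2+U)\le\sup(v'+v^2+U)$. This follows by expanding $\int(\phi'-v\phi)^2\ge0$.
- **(R2)** If $\lambda\ge\sup\operatorname{spec}(\partial^2+U)$, then $\psi''+U\psi=\lambda\psi$ has a positive solution on $\mathbb R$. For any positive solution, $w=\psi'/\psi$ satisfies $w'+w^2+U=\lambda$ and $w^2\le\sup(\lambda-U)$.

For $\delta>0$ and $W\in\mathcal P$, let $\phi_\delta$ be the normalized positive ground state of $\partial^2+W(\Delta x)-\delta x^2$. It is even and has Gaussian decay.

**Lemma A.2.** *For every real $Q$, the integral $\int\phi_\delta^2\cos(Qx)\,dx$ is non-decreasing in $\delta$.*

*Proof.* Let $\delta'<\delta$ and write $W(\Delta x)=\sum_Pw_P\cos(Px)$ with $w_P\ge0$. The function $H(a,b)=\phi_{\delta'}(a+b)\phi_\delta(a-b)$ is the ground state of

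$$
\tfrac12(\partial_a^2+\partial_b^2)-(\delta+\delta')(a^2+b^2)+N(a,b),
$$

where

$$
N(a,b)=2(\delta-\delta')ab+2\sum_Pw_P\cos(Pa)\cos(Pb).
$$

Apply the semigroup of this operator to $e^{-a^2-b^2}$, and expand $\exp\int N$ in the Feynman–Kac formula. The expansion converges absolutely because $2(\delta-\delta')|ab|\le(\delta+\delta')(a^2+b^2)$. The two Brownian coordinates are independent, so each term is a non-negative mixture of kernels $h(a)h(b)$.

Normalizing and letting time tend to infinity shows that $H$ is a positive semidefinite kernel. So is its pointwise square, by Schur's product theorem. Hence $\iint H^2\sin(Qa)\sin(Qb)\,da\,db\ge0$. This is the claim, since $2\sin(Qa)\sin(Qb)=\cos Q(a-b)-\cos Q(a+b)$. ∎

### A.2 Proof of Proposition 2.1

Duhamel's formula writes $u^{\bar q}(t,Q)$ as a sum over paths $(Q_s)_{s\le t}$ started at $Q$, integrated over their jump times. A path has weight $\exp(-\int_0^tQ_s^2ds)$, multiplied by $c_k$ for each jump $\pm\Delta_k$. The indicators in (2.1) delete some paths. For $\bar q=\infty$, let $\mu_t(Q)$ be the total weight of the paths from $0$ to $Q$, and let $Z_t=\sum_Q\mu_t(Q)=u^\infty(t,0)$.

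Let $\mathcal L=\partial^2+V(\Delta x)$ and $p_t=e^{t\mathcal L}\delta_0\ge0$. By Fourier transformation,

$$
u^\infty(t,Q)=\int p_t(x)e^{iQx}dx,\qquad(e^{t\mathcal L}1)(x)=\sum_Q\mu_t(Q)e^{iQx}.
$$

Both expressions are at most $Z_t$. Schur's test then gives $e^{t\Lambda}\le Z_t$.

For $t\ge1$ we have $\|p_t\|_2\le Ce^{t\Lambda}$. The Gaussian bound on $p_t$ gives $\int_{|x|>Ct}p_t\le1$ for a large $C$. By Cauchy–Schwarz, $Z_t\le C(1+t)^{1/2}e^{t\Lambda}$.

It remains to estimate the weight of the deleted paths. We have

$$
\frac d{ds}\sum_Q\mu_s(Q)e^Q=\sum_Q\mu_s(Q)\Big(2\sum_kc_k\cosh\Delta_k-Q^2\Big)e^Q\le CZ_s .
$$

By symmetry, $\mu_s(|Q|\ge\bar q)\le Ce^{-\bar q}(1+s)^{3/2}e^{s\Lambda}$. Every deleted path jumps from $\{|Q|\ge\bar q\}$ at some time. Hence, for $t\ge1$,

$$
0\le Z_t-u^{\bar q}(t,0)\le C\int_0^t\mu_s(|Q|\ge\bar q)\,Z_{t-s}\,ds\le Ct^3e^{-\bar q}e^{t\Lambda}.
$$

This is at most $\frac12e^{t\Lambda}$ when $\bar q\ge4\log t$ and $t$ is large. ∎

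### A.3 States

A change of variable gives

$$
\Lambda(s\Delta)=s^2\Lambda_0(\Delta,s^{-2}V).\tag{A.1}
$$

So $\Delta$ is regular exactly when the convex function $z\mapsto\Lambda_0(\Delta,zV)$ is differentiable at $1$.

A *state* at $\Delta$ is an even probability measure $\nu$ on $\mathbb T^n$ such that

$$
\Lambda_0(\Delta,V+h)\ge\Lambda(\Delta)+\int h\,d\nu
$$

for all real trigonometric polynomials $h$. Lemma A.1 provides two sources of states.

- Let $\nu_{\Delta,\delta}$ be the image of $\phi_\delta^2dx$, for $W=V$, under $x\mapsto\Delta x$. Every weak limit of $\nu_{\Delta',\delta}$ as $(\Delta',\delta)\to(\Delta,0)$ is a state. To see this, use $\phi_\delta$ as a test function for $V+h$.
- If $\Psi\in L^2(\mathbb T_\Delta)$ is real, even and normalized, and $\Psi''+V\Psi=\Lambda\Psi$, then $\Psi^2d\theta$ is a state.

**Lemma A.3.** *At a regular point there is only one state, and it is supported in $\mathbb T_\Delta$.*

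*Proof.* For a state $\nu$, put $a_q=\int\cos(q\cdot\theta)\,d\nu$ and $Q=q\cdot\Delta$.

**Step 1: A recurrence.** Let $\varphi=\sin(q\cdot\theta)$ and

$$
h=\tfrac12\varphi'''+2(V-\Lambda)\varphi'+V'\varphi .
$$

On any line $\theta+\Delta x$, take $w$ from (R2) with $\lambda=\Lambda$, and set $\zeta=(\varphi w)'-\frac12\varphi''$. This function is bounded uniformly in $\theta$. Using $w'=\Lambda-V-w^2$, one finds $\zeta'+2w\zeta=-h$. So $v=w+s\zeta$ satisfies

$$
v'+v^2+V+sh=\Lambda+s^2\zeta^2 .
$$

By (R1), $\Lambda_0(\Delta,V+sh)\le\Lambda+Cs^2$ for both signs of $s$. Therefore $\int h\,d\nu=0$, which reads

$$
Q(Q^2+4\Lambda)\,a_q=2\sum_k\sum_\pm c_k(2Q\pm\Delta_k)\,a_{q\pm e_k}.\tag{A.2}
$$

**Step 2: A maximal state.** Let $\nu^+$ be a limit of $\nu_{\Delta,\delta}$ as $\delta\to0$, with coefficients $a_q^+$. It is supported in $\mathbb T_\Delta$.

Let $h=\cos(q\cdot\theta)$, $s>0$ and $0<\delta'<\delta$. The Hellmann–Feynman formula and Lemma A.2 give

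$$
\Lambda_{\delta'}(\Delta,V+sh)-\Lambda_{\delta'}(\Delta)\le\Lambda_\delta(\Delta,V+sh)-\Lambda_\delta(\Delta).
$$

As $\delta'\to0$, the left side tends to a limit which is at least $sa_q$. Divide by $s$, let $s\to0$, and then let $\delta\to0$. This gives $a_q\le a_q^+$.

**Step 3: A maximum principle.** The difference $b_q=a_q^+-a_q$ is non-negative and solves (A.2). By regularity, all states give the same integral to $V$, so $b_{e_k}=0$ for each $k$.

Label the deltas so that $\Delta_1$ is the largest. If $b_q=0$ and $Q\ge\Delta_1$, all the coefficients on the right of (A.2) are positive, so $b$ vanishes at every neighbour of $q$. The set $\{q:Q\ge\Delta_1\}$ contains $e_1$. It is connected, since any two of its points can be joined through their coordinatewise maximum.

Thus $b$ vanishes on this set and at its neighbours, which covers all $q$ with $Q\ge0$. Since $b$ is even, $b=0$ and $\nu=\nu^+$. ∎

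### A.4 Proof of Theorem 2.2

**Step 1: Regular points.** By (A.1), the function $s\mapsto\Lambda(s\Delta)$ has one-sided derivatives everywhere. They differ at no more than countably many points, and there the right derivative is the larger one. Such a point cannot be a local maximum of $\Lambda-R$. This proves the first claim.

**Step 2: A bound on the gradient.** Fix $\varepsilon\in\mathbb R^n$ and put

$$
F=\varepsilon\cdot\nabla V,\qquad B(\theta)=\sum_kc_k\varepsilon_k^2\cos\theta_k ,
$$

so that $V(\theta+s\varepsilon)=V+sF-s^2B+O(s^3)$. On the real line, these functions are evaluated at $\Delta x$.

For $\delta>0$, let $\phi=\phi_\delta$ and $\xi=\phi^{-2}\int_x^\infty F\phi^2$. Since $F$ is odd, $\xi\phi^2$ decays at both ends. The simple eigenvalue $\Lambda_\delta$ is $C^1$ in $\Delta$, and

$$
\varepsilon\cdot\nabla\Lambda_\delta=\int xF\phi^2dx=\int\xi\phi^2dx .\tag{A.3}
$$

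By Lemma A.1, the phase $s\varepsilon$ does no better than the phase $0$. Test it with $\phi(1+s\chi)$, where $\chi'\in C_c^\infty(\mathbb R)$. The terms of order $s^2$ give

$$
2\int F\chi\phi^2-\int\chi'^2\phi^2\le\int B\phi^2 .
$$

Now $\int F\chi\phi^2=\int\xi\chi'\phi^2$. Optimizing over $\chi'$ yields

$$
\int\xi^2\phi^2dx\le\int B\phi^2dx\le\sum_kc_k\varepsilon_k^2 .\tag{A.4}
$$

The second claim follows from (A.3), (A.4) and Cauchy–Schwarz, on letting $\delta\to0$.

**Step 3: Limit points of the gradient.** Let $\Delta$ be regular with state $\nu$. Let $S(\varepsilon)$ be the convex set of functions $\xi\in L^2(\nu)$ such that

$$
\int\xi\varphi'd\nu=\int F\varphi\,d\nu\quad\text{for all }\varphi\in C^\infty(\mathbb T^n),\qquad\int\xi^2d\nu\le\int B\,d\nu .\tag{A.5}
$$

Take $(\Delta^j,\delta_j)\to(\Delta,0)$. The measures $\nu_j=\nu_{\Delta^j,\delta_j}$ converge to $\nu$ by Lemma A.3. Let $\sigma_j$ be the image under $x\mapsto\Delta^jx$ of the measure $\xi\phi^2dx$ from Step 2. Then

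$$
\int\Delta^j\cdot\nabla\varphi\,d\sigma_j=\int F\varphi\,d\nu_j,\qquad\Big(\int\varphi\,d\sigma_j\Big)^2\le\int B\,d\nu_j\int\varphi^2d\nu_j .
$$

The $\sigma_j$ are therefore bounded, and each weak limit has the form $\xi\nu$ with $\xi\in S(\varepsilon)$. By (A.3),

$$
\text{every limit point of }\varepsilon\cdot\nabla\Lambda_{\delta_j}(\Delta^j)\text{ equals }\textstyle\int\xi\,d\nu\text{ for some }\xi\in S(\varepsilon).\tag{A.6}
$$

It suffices to prove that $S(\varepsilon)$ is a singleton for $\varepsilon\in E(\Delta)$. Indeed, the projection of $\nabla\Lambda_\delta(\Delta')$ on $E(\Delta)$ then converges as $(\Delta',\delta)\to(\Delta,0)$. Integrating along segments and letting $\delta\to0$ gives the third claim.

**Step 4: Two elements force a square integrable ground state.** Suppose that $\xi_1\ne\xi_2$ belong to $S(\varepsilon)$. Then $(\xi_1-\xi_2)\nu$ is a non-zero signed measure on $\mathbb T_\Delta$, invariant under the linear flow. It is therefore a multiple of Haar measure. Hence $d\theta\ll\nu$, and the absolutely continuous part $\Psi^2d\theta$ of $\nu$ satisfies $\Psi>0$ almost everywhere.

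Let $k_r$ be the heat kernel on $\mathbb T_\Delta$. We have

$$
(k_r*\nu_{\Delta,\delta})'(\theta)=2\int k_r(\theta-\Delta x)\,\phi_\delta\phi_\delta'\,dx .
$$

By Cauchy–Schwarz,

$$
\int\Big|\Big(\sqrt{k_r*\nu_{\Delta,\delta}}\Big)'\Big|^2d\theta\le\int\phi_\delta'^2dx\le\int V\,d\nu_{\Delta,\delta}-\Lambda_\delta .
$$

Let $\delta\to0$. The normalized function $\Psi_r=\sqrt{k_r*\nu}$ then satisfies $\int\Psi_r'^2d\theta\le\int V\,d\nu-\Lambda$.

The operator $\mathcal A\Phi=(\Lambda-V)\Phi-\Phi''$ on $L^2(\mathbb T_\Delta)$ is non-negative by Lemma A.1. The last inequality shows that $(\Psi_r,\mathcal A\Psi_r)\to0$ as $r\to0$. Also $\Psi_r\to\Psi$ almost everywhere by Lebesgue's differentiation theorem, and hence weakly in $L^2$. Cauchy–Schwarz for the form of $\mathcal A$ now gives $\mathcal A\Psi=0$.

After normalization, $\Psi^2d\theta$ is thus a state. By Lemma A.3, $\nu$ has no singular part, and $\nu=\Psi^2d\theta$.

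**Step 5: The bound in (A.5) is then an equality.** The characters $\mathrm e_Q(\theta)=e^{iq\cdot\theta}$ of $\mathbb T_\Delta$ are indexed by the numbers $Q=q\cdot\Delta$. Write $\Psi=\sum_Qg_Q\mathrm e_Q$, where $g$ is real, even and square summable.

Because $\varepsilon\in E(\Delta)$, the number $q\cdot\varepsilon$ depends only on $Q$. Put $\|Q\|=\min\{|q|_1:q\cdot\Delta=Q\}$ and

$$
\chi_N(Q)=(q\cdot\varepsilon)\big(1-\|Q\|/N\big)_+,\qquad\Phi_N=i\sum_Q\chi_N(Q)\,g_Q\,\mathrm e_Q .
$$

Then $\Phi_N$ is a real trigonometric polynomial. The increments $\partial_k\chi_N(Q)=\chi_N(Q+\Delta_k)-\chi_N(Q)$ are uniformly bounded and tend pointwise to $\varepsilon_k$.

Parseval's identity and the equation $(\Lambda+Q^2)g_Q=\sum_kc_k(g_{Q+\Delta_k}+g_{Q-\Delta_k})$ give

$$
(\Phi_N,\mathcal A\Phi_N)=\sum_{k,Q}c_kg_Qg_{Q+\Delta_k}(\partial_k\chi_N)^2,\qquad\int F\Psi\Phi_N\,d\theta=\sum_{k,Q}c_kg_Qg_{Q+\Delta_k}\,\varepsilon_k\,\partial_k\chi_N .
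$$

By dominated convergence, both sums tend to $\sum_{k,Q}c_k\varepsilon_k^2g_Qg_{Q+\Delta_k}=\int B\,d\nu$.

On almost every orbit, $\Psi$ is a positive classical solution. So $w=\Psi'/\Psi$ is bounded by (R2), and

$$
\int(\Phi_N'-w\Phi_N)^2d\theta=(\Phi_N,\mathcal A\Phi_N).
$$

Let $\xi\in S(\varepsilon)$. By (A.5), $(\xi\Psi^2)'=-F\Psi^2$. The integrable function $\xi\Psi\Phi_N$ therefore has the integrable derivative $\xi\Psi(\Phi_N'-w\Phi_N)-F\Psi\Phi_N$, whose mean must vanish. Expanding $\int(\xi\Psi-\Phi_N'+w\Phi_N)^2d\theta\ge0$ gives

$$
\int\xi^2d\nu\ge2\int F\Psi\Phi_N\,d\theta-(\Phi_N,\mathcal A\Phi_N)\longrightarrow\int B\,d\nu .
$$

So the convex set $S(\varepsilon)$ lies on a sphere of $L^2(\nu)$. This contradicts $\xi_1\neq\xi_2$. ∎

### A.5 Proof of Theorem 2.3

**Step 1: The periodic problems.** Let $\lambda(\theta,\eta)$ be the principal eigenvalue of $(\partial+\eta)^2+V(\theta+\Delta x)$ on functions of period $2\pi/d$. Let $\psi_{\theta,\eta}>0$ be its normalized eigenfunction, and set

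$$
w(\theta,\eta)=\eta+\psi_{\theta,\eta}'(0)/\psi_{\theta,\eta}(0).
$$

The eigenvalue is simple, so $\lambda$ and $w$ are smooth in $(\theta,\eta,d)$. The function $\lambda$ is constant along orbits, and it is even in $\eta$ by duality. The mean of $w$ on each orbit is $\eta$, and

$$
w'+w^2+V=\lambda\quad\text{on }\mathbb T^n.\tag{A.7}
$$

Since $\Lambda=\lambda(0,0)$, the point $\Delta$ is regular. Its state is $\psi^2d\theta$ on the circle $\mathbb T_\Delta$.

Differentiate (A.7) at $\eta=0$ and $\theta\in\mathbb T_\Delta$, where the gradient of $\lambda$ vanishes. This gives

$$
\partial_\eta w=D\psi^{-2},\qquad\varepsilon\cdot\nabla w=\xi_\varepsilon .
$$

Differentiating again and averaging against $\psi^2$, we get

$$
\lambda(y,\eta)=\Lambda-\Sigma(y)+D\eta^2+O(|y|^3+|\eta|^3).\tag{A.8}
$$

**Step 2: Non degeneracy.** Write $\psi=\sum_jg_je^{ijdx}$. Replacing $g_j$ by $|g_j|$ does not decrease the Rayleigh quotient, so $g_j\ge0$. The eigenvalue equation and $\gcd(m_1,\dots,m_n)=1$ then give $g_j>0$ for all $j$.

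Write $\psi_{\theta,0}=\sum_jg_jz_je^{ijdx}$. The same equation yields

$$
\Lambda-\lambda(\theta,0)=\sum_{j,k}c_kg_jg_{j+m_k}\,|z_{j+m_k}-e^{i\theta_k}z_j|^2 .
$$

The coefficient $z_0=\langle\psi_{\theta,0}\rangle/g_0$ is bounded away from zero. If $q\cdot m=0$, follow a path from $0$ back to $0$ that makes $q_k$ signed steps of size $m_k$ for each $k$. The triangle inequality gives

$$
|1-e^{iq\cdot\theta}|^2\le C_q\big(\Lambda-\lambda(\theta,0)\big).
$$

As $q$ runs over a basis of the lattice $\{q:q\cdot m=0\}$, the angles $q\cdot\theta$ form coordinates on $\mathbb T^n/\mathbb T_\Delta$. Hence, for some $a>0$,

$$
\lambda(\theta,0)\le\Lambda-a\operatorname{dist}(\theta,\mathbb T_\Delta)^2.\tag{A.9}
$$

In particular $\Sigma$ is non-negative with kernel $\mathbb R\Delta$.

**Step 3: Lower bound.** The solutions of the linear equation in (A.5) are $\xi_\varepsilon+\alpha\psi^{-2}$, $\alpha\in\mathbb R$. Since $\langle\xi_\varepsilon\rangle=0$, the inequality in (A.5) reads $\alpha^2\le D\Sigma(\varepsilon)$. The integral of such a solution against the state is $M\cdot\varepsilon+\alpha$. By (A.6),

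$$
\Lambda(\Delta+s\varepsilon)\ge\Lambda(\Delta)+s\Big(M\cdot\varepsilon-\sqrt{D\Sigma(\varepsilon)}\Big)-o(s)\quad\text{as }s\downarrow0 .
$$

The error is uniform over unit vectors $\varepsilon$ because $\Lambda$ is Lipschitz.

**Step 4: Upper bound.** Let $b\in\mathbb R^n$ satisfy $D(b\cdot y)^2\le\vartheta^2\Sigma(y)$ for all $y$. In particular $b\perp\Delta$.

Near $\mathbb T_\Delta$, write $\theta=\Delta x+y$ with $y\perp\Delta$, and put $\eta(\theta)=-\chi(y)\,b\cdot y$. Here $\chi$ is a smooth cutoff with values in $[0,1]$, equal to one near $0$. Extend $\eta$ by zero to $\mathbb T^n$. It is constant along orbits.

If the support of $\chi$ is small enough, (A.7)–(A.9) show that $v_0(\theta)=w(\theta,\eta(\theta))$ satisfies

$$
v_0'+v_0^2+V\le\Lambda-a'\operatorname{dist}(\theta,\mathbb T_\Delta)^2
$$

for some $a'>0$. On $\mathbb T_\Delta$ we have $\varepsilon\cdot\nabla v_0=\xi_\varepsilon-(b\cdot\varepsilon)D\psi^{-2}$. The mean of this function against $\psi^2$ is $\gamma=(M-Db)\cdot\varepsilon$. So the equation

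$$
(\psi^2\zeta)'=\psi^2(\gamma-\varepsilon\cdot\nabla v_0)
$$

has a periodic solution, which we choose linear in $\varepsilon$. Extend it smoothly to $\mathbb T^n$, again linearly in $\varepsilon$.

The function $\varepsilon\cdot\nabla v_0+\zeta'+2v_0\zeta$ equals $\gamma$ on $\mathbb T_\Delta$ and has Lipschitz constant $O(|\varepsilon|)$. For $v=v_0+\zeta$ it follows that

$$
\begin{aligned}
(\Delta+\varepsilon)\cdot\nabla v+v^2+V&\le\Lambda+\gamma-a'\operatorname{dist}(\theta,\mathbb T_\Delta)^2+C|\varepsilon|\operatorname{dist}(\theta,\mathbb T_\Delta)+C|\varepsilon|^2\\
&\le\Lambda+\gamma+C'|\varepsilon|^2 .
\end{aligned}
$$

The constants are uniform in $b$ and locally uniform in $d$. By (R1), the last expression bounds $\Lambda(\Delta+\varepsilon)$. The maximum of $Db\cdot\varepsilon$ over the admissible $b$ is $\vartheta\sqrt{D\Sigma(\varepsilon)}$, which proves (2.3). Letting $\vartheta\to1$ and using Step 3 gives (2.2). ∎

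### A.6 Proof of Theorem 3.1

**Step 1: Available perturbations.** Let $y$ be a non degenerate listing, written in strikes. For small $r>0$, let $b_r$ be the uniform probability density on $[-r,r]$.

In case (a), add $\tau\,|\cdot-y_j|*b_r$ to each $\ell_j$. In case (b), add $\tau\sum_jb_r(\cdot-y_j)$ to $f$. Either change has size $O(\tau)$, uniformly in $y$ and $r$, and adds a function $\tau P_{y,r}$ to $R$. We have $P_{y,r}=P_y+O(r)$ uniformly, where

$$
P_y(K)=\sum_j|K_j-y_j|\ \text{ in case (a)},\qquad P_y(K)=\sum_j\min_i\rho(|K_i-y_j|)\ \text{ in case (b)}.
$$

Clearly $P_y(y)=0$. For $y$ in a compact set of non degenerate listings, there is $a>0$ such that

$$
P_y(K)\ge a\,|\Delta(K)-\Delta(y)|\quad\text{for all listings }K.\tag{A.10}
$$

In case (b) this uses $\rho'(0)>0$. If every $y_j$ has a listed strike closer than half the smallest gap of $y$, the ordering forces that strike to be $K_j$. Otherwise $P_y(K)$ is bounded away from zero.

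**Step 2: Reduction to a rational subspace.** For a rational subspace $E$, let $\Omega_E$ be the closed subset of $\Omega$ on which some optimal listing belongs to $E$. Fix a non-empty open set $\mathcal U\subset\Omega$. We shall find an integer vector $m$ such that $\Omega_{\mathbb Rm}\cap\mathcal U$ has non-empty interior.

Choose $E$ of minimal dimension such that $\Omega_E\cap\mathcal U$ has non-empty interior, and call this interior $\mathcal U'$. Such a subspace exists, since $\mathbb R^n$ qualifies. By Baire's theorem, some datum in $\mathcal U'$ lies in no $\Omega_{E'}$ with $E'\subsetneq E$ rational. Let $J=\Lambda-R$ be its objective and $\Delta^0\in E$ an optimum. Then $E(\Delta^0)=E$.

Fix $\tau>0$ so small that the perturbations of Step 1, together with a fixed neighbourhood of each of them, remain in $\mathcal U'$. For all these data, a maximizer over the listings in $E$ is a global maximizer.

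**Step 3: Moving to a commensurate point.** By Theorem 2.2, the restriction of $J$ to $E$ is strictly differentiable at $\Delta^0$, and its derivative is zero. Given $L>0$, it is therefore $L$-Lipschitz on some ball of $E$ centred at $\Delta^0$. We take $L$ small compared with $\tau$, and in particular $L\le\tau a/2$.

Choose a rational point $\Delta^*\in E$ in the concentric ball of half the radius, and let $K^*$ be its strikes. Every listing in $E$ satisfies

$$
J(\Delta)\le J(\Delta^*)+L|\Delta-\Delta^*| .
$$

Inside the larger ball this is the Lipschitz bound. Outside it, use $J(\Delta)\le J(\Delta^0)$ and $|\Delta^0-\Delta^*|\le|\Delta-\Delta^*|$. With (A.10), we obtain

$$
(J-\tau P_{K^*})(\Delta)\le J(\Delta^*)-\tfrac{\tau a}2\,|\Delta-\Delta^*|\quad\text{on }E.\tag{A.11}
$$

Let $M,D,\Sigma$ be taken at $\Delta^*$, and let $v$ be the projection of $M-\nabla R(\Delta^*)$ on $E$. Applying (2.2) in opposite directions shows that $|v|\le L$.

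**Step 4: Locking.** The kinked function $P_{K^*}$ does not come from an admissible datum, so we use $P_{y,r}$ with $y=K^*-rs$, for a vector $s\in(-1,1)^n$ chosen below.

Put $\beta_j=dK_j/d\Delta_j$ at $\Delta^*$. Put $\kappa=1$ in case (a) and $\kappa=\rho'(0)$ in case (b). As $r\to0$, we have convergence in $C^1_{\rm loc}$:

$$
r^{-1}P_{y,r}(\Delta^*+r\zeta)\longrightarrow p(\zeta)=\kappa\sum_jh(\beta_j\zeta_j+s_j),\qquad h=|\cdot|*b_1 .
$$

The function $h$ is convex and equals $(1+x^2)/2$ on $[-1,1]$. Since $L/\tau$ is small, we can take $s_j=v_j/(\tau\kappa\beta_j)$. Then $\tau\nabla p(0)=v$.

For each $r$, take any datum within distance $r^2$ of the perturbed one. Let $R_r$ be its cost, and let $\Delta^*+r\zeta_r$ maximize $\Lambda-R_r$ over the listings in $E$. Since $R_r=R+\tau P_{K^*}+O(r)$ uniformly, (A.11) shows that $\zeta_r$ is bounded. By (2.2), every limit point of $\zeta_r$ maximizes

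$$
v\cdot\zeta-\tau p(\zeta)-\sqrt{D\Sigma(\zeta)}
$$

over $E$. The only maximizer of this function is $0$, so $\zeta_r\to0$.

It follows that the projection of $M-\nabla R_r$ on $E$ tends to zero, uniformly on the ball of radius $r|\zeta_r|$ around $\Delta^*$. Write $\Delta^*+r\zeta_r=\Delta'+\varepsilon$ with $\Delta'\in\mathbb R\Delta^*$ and $\varepsilon\perp\Delta^*$. Then $\varepsilon\in E$, and the segment from $\Delta'$ to $\Delta'+\varepsilon$ lies in that ball. Applying (2.3) at $\Delta'$ with $\vartheta=1/2$, we get

$$
0\le(\Lambda-R_r)(\Delta'+\varepsilon)-(\Lambda-R_r)(\Delta')\le o(1)\,|\varepsilon|-\tfrac12\sqrt{D\Sigma(\varepsilon)} .
$$

Since $\Sigma$ is positive definite on $(\Delta^*)^\perp$, this forces $\varepsilon=0$ for small $r$. The data within distance $r^2$ were arbitrary, so a whole ball lies in $\Omega_{\mathbb R\Delta^*}\cap\mathcal U$. The union of the interiors of the sets $\Omega_{\mathbb Rm}$ is therefore open and dense in $\Omega$.

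**Step 5: Uniqueness of the ray and finite horizon.** Take a datum in the interior of $\Omega_{\mathbb Rm}$, with objective $J$. Let $\mathcal C$ be a compact neighbourhood of its optimal set, made of non degenerate listings.

For a small fixed $\tau$ and any $y\in\mathcal C$, the objective $J-\tau P_{y,r}$ has a maximizer on $\mathbb Rm$. Compare this maximizer with $y$, let $r\to0$ and use (A.10). This gives

$$
J(y)\le\max J-\tau a\operatorname{dist}(\Delta(y),\mathbb Rm),\qquad y\in\mathcal C.\tag{A.12}
$$

So every optimum lies on $\mathbb Rm$. The interior of $\Omega_{\mathbb Rm}$ is thus exactly the set of data in $\Omega$ locked on $m$, which proves the first claim.

By Proposition 2.1, a listing as in the second claim satisfies $J\ge\max J-C\log t/t$. It belongs to $\mathcal C$ for large $t$, and (A.12) gives the stated bound. ∎

### A.7 Proof of Proposition 3.2

Inequality (3.1) follows from (2.2), applied in the directions $\pm\varepsilon$.

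Suppose that $\Delta^*$ is the only optimum and that (3.1) is strict. By compactness, there is $\vartheta_0<1$ such that

$$
|(M-\nabla R(\Delta^*))\cdot\varepsilon|\le\vartheta_0\sqrt{D\Sigma(\varepsilon)}\quad\text{for }\varepsilon\perp\Delta^*.
$$

For nearby data, every optimum is close to $\Delta^*$. Write it as $\Delta'+\varepsilon$ with $\Delta'\in\mathbb R\Delta^*$ and $\varepsilon\perp\Delta^*$. Inequality (2.3) at $\Delta'$, with $\vartheta\in(\vartheta_0,1)$, shows that $\Delta'$ is strictly better unless $\varepsilon=0$.

Finally, let $\rho(x)=x^2$ and $\ell=0$. Written in strikes, (2.3) with $\vartheta=0$ gives

$$
\Lambda(K)\le\Lambda(K^*)+\widetilde M\cdot(K-K^*)+C|K-K^*|^2,
$$

where $\widetilde M$ is $M$ expressed in these coordinates. Take $f=\mu\sum_jb_r(\cdot-y_j)$, with $r$ small and fixed, $\mu$ large, and $y=K^*-\widetilde M/(2\mu)$.

On a fixed small neighbourhood of $K^*$, the cost $R$ equals $\mu|K-y|^2$ plus a constant. There we have $J(K)-J(K^*)\le(C-\mu)|K-K^*|^2$. Outside this neighbourhood, $R-R(K^*)$ is at least a positive multiple of $\mu$, while $\Lambda$ is bounded. So $K^*$ is the only optimum for large $\mu$. Since $\nabla R(\Delta^*)=M$, inequality (3.1) is strict for $\varepsilon\notin\mathbb R\Delta^*$. ∎
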